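\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}

\title{Two-sided estimates for the FETI-DP preconditioner for full DG
discretizations, and the role of corner triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FETI-DP method of Dryja, Galvis and Sarkis for a piecewise linear
discontinuous Galerkin (DG) discretization of a two-dimensional elliptic
problem is considered. Its condition number is known to be at most $C\ell^2$,
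where $\ell=1+\log(H/h)$. Here its order is determined for every coefficient
that is constant on each subdomain, uniformly in the jumps, the number of
subdomains and the penalty $\delta\ge\delta_0$. The subdomains are shape regular
polygons of comparable size, with straight common edges and connected contact
with the boundary. The mesh is matching and quasiuniform, and $H/h$ exceeds a
fixed constant. It is shown that the order is $\ell^2$ unless every subdomain
coefficient is a strict local maximum or minimum. In the remaining case the
factor $\ell^2$ can be damped by the jumps, and a second term appears. It is an
eigenvalue of an explicit network which records whether one triangle or several
touch each corner. On a checkerboard of large contrast, with scaling exponent
$\beta\ge1$, flipping eight mesh diagonals turns a bounded condition number into
one of order $1+\ell/\delta$. No edgewise scaling removes the second term from
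the largest eigenvalue. Ordinary edge averages do not remove it either, but
logarithmically weighted ones do.
\end{abstract}

\section{Introduction}

In this paper we study how far the condition number estimate of Dryja, Galvis
and Sarkis \cite{DGS14} can be improved. They treat a second order elliptic
problem on a polygon divided into subdomains $\Omega_i$ of size $H$, with a
constant coefficient $\rho_i$ in each. The discretization is the symmetric
interior penalty DG method on the whole fine mesh, with mesh size $h$ and penalty
$\delta$. Their FETI-DP method has corner constraints, two layers of Lagrange
multipliers, and scaling weights built from $\rho_i^\beta$, $\beta\ge1/2$.
Extending their work \cite{DGS13} on a composite discretization, they show that
the condition number satisfies
\begin{equation}\label{known}
\kappa\le C\ell^2,\qquad \ell:=1+\log(H/h),
\end{equation}
independently of the jumps and of the number of triangles at a subdomain corner.
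Their checkerboard experiments contain effects that (\ref{known}) does not
describe. For $\beta\ge1$ the condition number drops as the contrast grows, for
$\beta=1/2$ it does not, and at large contrast it increases with the number of
subdomains.

For continuous elements, an estimate of the form (\ref{known}) was proved in
\cite{MT}. Lower bounds for substructuring methods go back to Brenner and Sung
\cite{BS}, and Brenner \cite{Br03} showed on a model problem that the FETI-DP
estimate is sharp; see also the survey \cite{Br07}. In the other direction, Na and
Xu \cite{NX} proved the upper bound $1+C\ell^2/R$ for a conforming
Dirichlet--Neumann method on a checkerboard of contrast $R$. Liang, Ma, Wu and Xu
\cite{LMWX} extended it, with a new coarse space, to arbitrary red--black
arrangements and to Crouzeix--Raviart elements. We know of no earlier matching
upper and lower bounds for FETI-DP that hold uniformly over all subdomainwise
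constant coefficients, for either continuous or discontinuous elements.

We prove such bounds for the method of \cite{DGS14}. They require the
assumptions of Section~2: regular polygonal subdomains, a matching quasiuniform
mesh, and $H/h$ and $\delta$ above fixed constants. Call the coefficient
\emph{alternating} if each $\rho_i$ is either larger than the values in all
neighboring subdomains ($\Omega_i$ is \emph{stiff}) or smaller than all of them
($\Omega_i$ is \emph{soft}). If the coefficient is not alternating, then $\kappa$
is of order $\ell^2$. In particular, one cross point where three subdomains meet
makes (\ref{known}) sharp for \emph{every} coefficient. If the coefficient is
alternating, then
\[
\kappa\asymp 1+\eps^{\min\{1,\,2\beta-1\}}\,\ell^2+\Lambda .
\]
Here $\eps$ is the largest ratio of a soft coefficient to a neighboring stiff
one, and $\Lambda\le\ell/\delta$ is an eigenvalue of a network with one node for
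each corner of a stiff subdomain. For an $n\times n$ checkerboard of contrast $R$,
with $n\ge4$, $\beta\ge1$ and square mesh cells cut by diagonals, this gives:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}\hline
mesh diagonals & order of $\kappa$\\ \hline
none through a cross point & $1+\ell^2/R$\\
all parallel & $1+\ell^2/R+\min\{\ell/\delta,\ n^2\ell^2/R\}$\\
four through every cross point & $1+\ell^2/R+\ell/\delta$\\ \hline
\end{tabular}
\end{center}
Thus the analogue of the bound of \cite{NX} is false in general for this method,
and the order of $\kappa$ does depend on the number of triangles at a corner.

The reason is as follows. Let a soft subdomain lie between two stiff ones at a
cross point. If it has a single triangle there, both stiff subdomains penalize
their jump against the same nodal value, and this ties them together. If it has
several triangles, the two values are distinct. The stiff subdomains can then be
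moved apart at a cost of order $\delta$, while the resulting jump has energy of
order $\ell$ in the preconditioner.

We also determine what can be gained by changing the method. No edgewise scaling,
the deluxe one included, gives a largest eigenvalue of smaller order than the
choice $\beta=1$. Adding ordinary edge averages to the primal constraints never
changes the order of $\kappa$. Adding at most two logarithmically weighted averages
per edge removes $\Lambda$. For $\beta\ge1$, the resulting order of the largest
eigenvalue is the best possible with an edgewise scaling and boundedly many
constraints per edge.

The rest of the paper has the following plan. Section~2 gives the problem and the
assumptions, and Section~3 the local Schur complements. Section~4 recalls the
method and states the main results, Theorems~\ref{main} and~\ref{variants}, which
are reduced to five lemmas. Section~5 develops the technical tools and completes
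the proofs. Checkerboards are treated in Section~6. Two auxiliary lemmas are proved
in Appendices A and B.

\section{Differential and discrete problems}

\subsection{Differential problem}

Let $\Omega$ be a Lipschitz polygon divided into subdomains
$\Omega_1,\dots,\Omega_N$, $N\ge2$. For constants $\rho_i>0$ and
$f\in L^2(\Omega)$ the problem is: \emph{Find $u\in H^1_0(\Omega)$ such that}
\[
\sum_{i=1}^N\int_{\Omega_i}\rho_i\nabla u\cdot\nabla v\,dx=\int_\Omega fv\,dx
\qquad\mbox{for all }v\in H^1_0(\Omega).
\]
The following assumptions hold throughout the paper.
\begin{itemize}
\item[(A1)] Each $\Omega_i$ is a simple polygon formed by a bounded number of
triangles of a shape regular, quasiuniform coarse triangulation of $\Omega$ with
mesh size $H$.
\item[(A2)] For $i\ne j$, the set $\partial\Omega_i\cap\partial\Omega_j$ is empty,
a point, or a straight segment $E_{ij}=E_{ji}$ with at least one endpoint in
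$\Omega$.
\item[(A3)] The set $\partial\Omega_i\cap\partial\Omega$ is empty ($\Omega_i$ is
\emph{floating}) or a connected arc of positive length.
\end{itemize}
We call $E_{ij}$ an \emph{edge}, and $\Omega_i,\Omega_j$ \emph{neighbors}. An
endpoint of an edge that lies in $\Omega$ is a \emph{cross point}. The
\emph{sides} of $\Omega_i$ are its edges and the maximal segments of
$\partial\Omega_i\cap\partial\Omega$. Their endpoints form the set $\mathcal V_i$
of \emph{corners}. We fix $H_0$ proportional to $H$ so that the discs of radius
$3H_0$ about the coarse vertices are disjoint, and each disc meets only those sides
of coarse triangles that end at its center.

\subsection{Discrete problem}

Let $\mathcal T_h$ be a conforming, shape regular and quasiuniform triangulation
of $\Omega$ such that each $\Omega_i$ is a union of triangles. Its largest diameter
$h$ is assumed to satisfy $h\le H_0/3$. We write $A\preceq B$ if $A\le CB$, where
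$C$ depends only on $\Omega$ and on the constants in the above assumptions, and
$A\asymp B$ if $A\preceq B\preceq A$. In particular these constants do not depend on
$h$, $H$, $N$, the $\rho_i$, or the parameters $\delta$ and $\beta$. Note that
$L:=\log(H_0/h)\asymp\ell$.

As in \cite{DGS14}, an element $u_i$ of the local space $W_i$ consists of a
function $(u_i)_i$, linear on each triangle of $\Omega_i$, and, for each neighbor
$\Omega_j$, a function $(u_i)_j$, linear on each mesh interval of $E_{ij}$. No
continuity is imposed. The local symmetric bilinear form is given by
\[
a_i'(u_i,u_i)=\rho_i\sum_{\tau\subset\Omega_i}\int_\tau|\nabla (u_i)_i|^2\,dx
+\rho_i\sum_{e\subset\overline\Omega_i}\frac1{l_e}\int_e
\Big(\frac{\delta}{h_e}|[u_i]|^2-2\{\nabla u_i\}\cdot[u_i]\Big)\,ds ,
\]
where $e$ runs over the sides of the triangles $\tau$ and $h_e$ is the length of
$e$. Inside $\Omega_i$, $l_e=1$, and $[\,\cdot\,]$ and $\{\cdot\}$ are the usual
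jump and average. On $E_{ij}$, $l_e=2$,
$[u_i]=((u_i)_i-(u_i)_j)\mathbf n$ and $\{\nabla u_i\}=\nabla(u_i)_i$, with
$\mathbf n$ the outward normal. On $\partial\Omega$ the same formulas are used with
$l_e=1$ and with $0$ in place of $(u_i)_j$. The DG problem is the Galerkin problem
for $a':=\sum_ia_i'$ on the subspace of $\prod_iW_i$ in which every $(u_i)_j$ is the
trace of $(u_j)_j$.

Let $J_i(u_i):=\sum_e(l_eh_e)^{-1}\|[u_i]\|^2_{L^2(e)}$. By an inverse inequality,
the mixed term of $a_i'$ is at most $C\delta^{-1/2}$ times the sum of the other two.
Hence there is a constant $\delta_0\ge1$ such that
\begin{equation}\label{coercive}
a_i'(u_i,u_i)\asymp\rho_i\Big(\sum_{\tau\subset\Omega_i}
\|\nabla(u_i)_i\|^2_{L^2(\tau)}+\delta J_i(u_i)\Big)
\qquad\mbox{for all }\delta\ge\delta_0 .
\end{equation}
We always assume $\delta\ge\delta_0$. The Euclidean norm of the nodal values of a
finite element function $r$ is denoted by $|r|$. By scaling,
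\begin{equation}\label{inverse}
a_i'(r,r)\preceq\delta\rho_i|r|^2,\qquad r\in W_i .
\end{equation}

\section{Traces and Schur complements}

On an edge $E=E_{ij}$, each of the two neighbors has a trace with two layers,
\[
\gamma_Eu_i:=\big((u_i)_i|_E,\ (u_i)_j\big),\qquad
\gamma_Eu_j:=\big((u_j)_i,\ (u_j)_j|_E\big).
\]
The first component is called the $\Omega_i$-layer and the second the
$\Omega_j$-layer. Let $Y_E$ be the space of pairs of discontinuous piecewise linear
functions on $E$ that vanish at both endpoints of $E$. For $y\in Y_E$ let $\bar y$
be the mean of the two layers. A single function $g$ is identified with the pair
$(g,g)$.

A nodal value of $u_i$ can belong to two edges only at their common endpoint, and
this occurs exactly when a single triangle of $\Omega_i$ touches that point. Data
$y=\{y_E\}$, $y_E\in Y_E$, can therefore be prescribed independently on the edges
of $\Omega_i$. We set
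\[
S_i(y):=\min\{a_i'(v,v):\ v\in W_i,\ \gamma_Ev=y_E\mbox{ on every edge $E$ of }\Omega_i\}.
\]
This is the quadratic form of the Schur complement $S'_{i,\triangle}$ of
\cite{DGS14}. The minimizer is called the discrete harmonic extension of $y$.

\section{FETI-DP with corner constraints}

The primal unknowns are the values of both layers at the endpoints of the edges.
The subassembled space is thus
\[
\tilde W:=\Big\{u\in\prod_iW_i:\ \mu_{ij}:=\gamma_Eu_i-\gamma_Eu_j\in Y_E
\ \mbox{ for all }E=E_{ij}\Big\},
\]
and $a'$ is positive definite on it. The jump operator $Bu:=\mu=\{\mu_{ij}\}$ maps
$\tilde W$ onto $Y:=\prod_EY_E$, with the convention $\mu_{ji}=-\mu_{ij}$. The
FETI-DP matrix is $F=B\tilde A^{-1}B^T$, where $\tilde A$ is the matrix of $a'$ on
$\tilde W$. Equivalently,
\[
\langle F^{-1}\mu,\mu\rangle=\min\{a'(u,u):\ u\in\tilde W,\ Bu=\mu\}.
\]

\subsection{Dirichlet preconditioner and its variants}

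An \emph{edgewise scaling} $D$ assigns to each edge $E=E_{ij}$ two arbitrary linear
maps $D_{ij},D_{ji}:Y_E\to Y_E$ with $D_{ij}+D_{ji}=I$. The associated Dirichlet
preconditioner $M^{-1}$ is defined by
\[
\langle M^{-1}\mu,\mu\rangle=\cP_D(\mu):=\sum_{i=1}^NS_i(\{D_{ij}\mu_{ij}\}_j).
\]
The deluxe scaling \cite{DW} is of this type. The method of \cite{DGS14} uses the
\emph{$\rho$-scaling} (see also \cite{Sa})
\[
D_{ij}=\omega_{ij}I,\qquad
\omega_{ij}=\frac{\rho_j^\beta}{\rho_i^\beta+\rho_j^\beta},\qquad \beta\ge1/2 ,
\]
for which we write $\cP_\beta$. These weights satisfy
\begin{equation}\label{weights}
\rho_i\omega_{ij}^2\le\min\{\rho_i,\rho_j\},\qquad\mbox{and}\qquad
\rho_j\omega_{ji}^2\asymp\rho_i(\rho_i/\rho_j)^{2\beta-1}\quad\mbox{if }\rho_i\le\rho_j .
\end{equation}

We also allow \emph{additional constraints}. Each is a homogeneous linear condition
on the jump $\mu_{ij}$ across one edge. Let $Z\subset Y$ be the subspace that they
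define, so that $Z=Y$ in \cite{DGS14}. They are enforced by projection, as in
\cite{KR}: $F$ is replaced by $I_Z(I_Z^TF^{-1}I_Z)^{-1}I_Z^T$, where $I_Z$ is the
inclusion of $Z$. The extreme nonzero eigenvalues $\lmin$ and $\lmax$ of the
preconditioned operator are the extreme values of
$\cP_D(\mu)/\langle F^{-1}\mu,\mu\rangle$ on $Z$, and $\kappa=\lmax/\lmin$. In
particular,
\begin{equation}\label{rayleigh}
\lmax=\max\Big\{\frac{\cP_D(Bu)}{a'(u,u)}:\ 0\ne u\in\tilde W,\ Bu\in Z\Big\},
\end{equation}
so additional constraints cannot increase $\lmax$.

Two choices will be used, both with at most two constraints per edge. The
\emph{ordinary averages} require each layer of $\mu_{ij}$ to have zero mean on
$E_{ij}$. The \emph{logarithmic averages} require
\begin{equation}\label{logavg}
\int_h^{H_0}\bar\mu_{ij}(s)\,\frac{ds}s=0
\end{equation}
at each endpoint $z$ of $E_{ij}$ that is a cross point, where $s$ is the distance
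from $z$. Weighted averages have been used in FETI-DP for a different purpose,
namely for coefficients that vary inside the subdomains; see \cite{PSS}.

\subsection{Main results}

\begin{definition}[Alternating coefficients]
A subdomain $\Omega_i$ is \emph{stiff} if $\rho_i>\rho_j$ for all its neighbors, and
\emph{soft} if $\rho_i<\rho_j$ for all its neighbors. The coefficient is
\emph{alternating} if every subdomain is stiff or soft. Each edge then separates a
soft $\Omega_i$ from a stiff $\Omega_j$, and $\eps$ denotes the largest of the
corresponding ratios $\rho_i/\rho_j$.
\end{definition}

\begin{definition}[The corner network]
Let the coefficient be alternating. A \emph{soft corner} is a pair $k=(i,z)$, where
$\Omega_i$ is soft and $z\in\mathcal V_i$ is a cross point. The two edges of
$\Omega_i$ at $z$ are denoted by $E_{ij^+}$ and $E_{ij^-}$, with
$\rho_{j^+}\ge\rho_{j^-}$. The corner is \emph{simple} if exactly one triangle of
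$\Omega_i$ touches $z$, and \emph{split} otherwise. Put
\[
\theta_k:=\rho_{j^-}\ \mbox{ if $k$ is simple},\qquad
\theta_k:=\rho_i\ \mbox{ if $k$ is split}.
\]
Let $X$ be the space of vectors $x=\{x_{jz}\}$, with $\Omega_j$ stiff and
$z\in\mathcal V_j$, such that $x_{jz}=0$ for $z\in\partial\Omega$. With
$\nabla_kx:=x_{j^+z}-x_{j^-z}$ and $\osc_jx:=\max_zx_{jz}-\min_zx_{jz}$, let
\[
Q(x):=\sum_{k=(i,z)}\rho_i(\nabla_kx)^2,\qquad
G(x):=\frac1\ell\sum_{j\ \mathrm{stiff}}\rho_j(\osc_jx)^2
+\delta\sum_k\theta_k(\nabla_kx)^2 .
\]
Then $\Lambda$ is the least nonnegative number such that
$\ell\,Q(x)\le\Lambda G(x)$ on $X$.
\end{definition}

Since $\theta_k\ge\rho_i$, we have $\Lambda\le\ell/\delta$. If the coefficient is not
alternating we set $\eps:=1$ and $\Lambda:=0$. In both cases let
\[
\alpha:=\min\{1,2\beta-1\},\qquad T:=1+\eps^\alpha\ell^2 .
\]

\begin{theorem}\label{main}
Under the assumptions of Section~2, the method with the $\rho$-scaling and no
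additional constraints satisfies
\[
\kappa\asymp\lmax\asymp1+\eps^\alpha\ell^2+\Lambda .
\]
The constants are independent of $h$, $H$, $N$, the $\rho_i$, $\delta\ge\delta_0$ and
$\beta\ge1/2$.
\end{theorem}

In particular, $\kappa\asymp\ell^2$ for every coefficient if $\beta=1/2$, or if an odd
number of subdomains meet at some cross point.

\begin{theorem}\label{variants}
Under the assumptions of Section~2 the following statements hold.
\begin{itemize}
\item[(a)] For every edgewise scaling, without additional constraints,
$\lmax\succeq1+\eps\ell^2+\Lambda$.
\item[(b)] For the $\rho$-scaling with ordinary averages,
$\kappa\asymp\lmax\asymp1+\eps^\alpha\ell^2+\Lambda$.
\item[(c)] For the $\rho$-scaling with logarithmic averages,
$\kappa\asymp\lmax\asymp1+\eps^\alpha\ell^2$.
\item[(d)] For every edgewise scaling and every choice of at most $K$ additional
constraints per edge, $\lmax\succeq c_K(1+\eps\ell^2)$, where $c_K>0$ depends only on
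$K$ and the constants of Section~2.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{main} and \ref{variants}]
We use the five lemmas below. Theorem~\ref{main} and part (b) follow from
Lemmas~\ref{lmin}--\ref{network}, and part (c) from Lemmas~\ref{lmin}--\ref{upper}.
Part (d) follows from Lemmas~\ref{lmin} and~\ref{local}. Part (a) follows from (d) and
Lemma~\ref{anyscaling}.
\end{proof}

\begin{lemma}\label{lmin}
In all cases $\lmin\ge1$. For the $\rho$-scaling with at most two additional
constraints per edge, $\lmin\preceq1$.
\end{lemma}

\begin{proof}
The discrete harmonic extensions of the data $D_{ij}\mu_{ij}$ form a $v\in\tilde W$
with $Bv=\mu$ and $a'(v,v)=\cP_D(\mu)$. This is the usual proof that $\lmin\ge1$.

An edge has at least $18$ mesh intervals. We can therefore choose $0\ne\mu\in Z$ that
vanishes outside one edge $E_{ij}$ and has the form $\mu_{ij}=(\varphi,0)$ there. If
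$Bu=\mu$, then
\[
\varphi=\big((u_i)_i-(u_i)_j\big)+\big((u_j)_j-(u_j)_i\big)\quad\mbox{on }E_{ij},
\]
and (\ref{coercive}) gives $a'(u,u)\succeq\delta\min\{\rho_i,\rho_j\}|\varphi|^2$.
Extension by zero, (\ref{inverse}) and (\ref{weights}) give
$\cP_\beta(\mu)\preceq\delta\min\{\rho_i,\rho_j\}|\varphi|^2$.
\end{proof}

\begin{lemma}\label{local}
With at most $K$ additional constraints per edge, $\lmax\ge c_K\eps\ell^2$ for every
edgewise scaling, and $\lmax\ge c_K\eps^\alpha\ell^2$ for the $\rho$-scaling.
\end{lemma}

\begin{lemma}\label{upper}
For the $\rho$-scaling, $\lmax\preceq T+\Lambda$. With logarithmic averages,
$\lmax\preceq T$.
\end{lemma}

\begin{lemma}\label{network}
For the $\rho$-scaling, with or without ordinary averages, $\Lambda\preceq\lmax$.
\end{lemma}

\begin{lemma}\label{anyscaling}
For every edgewise scaling, without additional constraints, $\Lambda\preceq\lmax$.
\end{lemma}

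Lemmas \ref{local}--\ref{anyscaling} are proved at the end of the next section.

\section{Splittings and corner integrals}

In this section the DG energies are expressed through continuous functions and
weighted integrals at the corners.

Let $V_i$ be the space of continuous piecewise linear functions on
$\overline\Omega_i$ that vanish on $\partial\Omega_i\cap\partial\Omega$. We embed
$V_i$ in $W_i$ by letting both layers equal the trace, and we write $\|\nabla w\|$ for
the $L^2(\Omega_i)$ norm of the gradient. We use the discrete Sobolev inequality and
the trace theorem,
\begin{equation}\label{sobolev}
(\max w-\min w)^2\preceq\ell\,\|\nabla w\|^2,\qquad
|w|_{H^{1/2}(\partial\Omega_i)}\preceq\|\nabla w\|,\qquad w\in V_i .
\end{equation}
We also use the discrete extension theorem: every trace $g$ of a function in $V_i$ has
an extension $w\in V_i$ with $\|\nabla w\|\preceq|g|_{H^{1/2}(\partial\Omega_i)}$. See
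\cite[Chapter 4]{TW} for these three facts.

A function on a side that ends at a corner $z$ is regarded as a function of the distance
$s$ from $z$, and we put
\[
\|f\|_z^2:=\int_h^{H_0}f(s)^2\,\frac{ds}s,\qquad\mbox{so that}\quad\|1\|_z^2=L .
\]
Superscripts $\pm$ denote restrictions to the two sides of $\Omega_i$ at $z$. The
Cauchy--Schwarz inequality on circular arcs about $z$ gives
\begin{equation}\label{arc}
\|w^+-w^-\|_z^2\le2\pi\|\nabla w\|^2,\qquad w\in V_i .
\end{equation}
For piecewise linear $r$, inverse inequalities give $\|r\|_z\preceq|r|$ and, if $r$ is
continuous, $|r|_{H^{1/2}}\preceq|r|$. These two bounds are used without comment.

\begin{lemma}\label{split}
For $u_i\in W_i$,
\[
a_i'(u_i,u_i)\asymp\rho_i\min_{w\in V_i}\big\{\|\nabla w\|^2+\delta|u_i-w|^2\big\}.
\]
\end{lemma}

For $y\in Y_E$ define
\[
\nu_E(y):=\min_g\big\{|g|^2_{H^{1/2}(E)}+\delta|y-g|^2\big\},\qquad
\cN_E(y):=\nu_E(y)+\sum_{z\in\partial E}\|\bar y\|_z^2 ,
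\]
where $g$ runs over the continuous piecewise linear functions on $E$ that vanish at its
endpoints.

\begin{lemma}\label{traceform}
For data $y=\{y_E\}$ on the edges of $\Omega_i$, with $\bar y:=0$ on $\partial\Omega$,
\[
S_i(y)\asymp\rho_i\Big\{\sum_E\nu_E(y_E)
+\sum_{z\in\mathcal V_i}\|\bar y^+-\bar y^-\|_z^2\Big\}.
\]
\end{lemma}

These two lemmas are proved in the appendices. The second one implies
\begin{equation}\label{oneedge}
S_i(y)\preceq\rho_i\sum_E\cN_E(y_E),\qquad\mbox{and}\qquad
S_i(y)\asymp\rho_i\cN_E(y_E)\ \mbox{ if $y=0$ outside $E$}.
\end{equation}
The next lemma connects the preconditioner with the corner network.

\begin{lemma}\label{key}
Let $u\in\tilde W$, and write $u_i=w_i+r_i$ with arbitrary $w_i\in V_i$. Put
$\eta_i:=\|\nabla w_i\|^2+\delta|r_i|^2$ and $\cE:=\sum_i\rho_i\eta_i$. Then
\begin{equation}\label{key1}
\cP_\beta(Bu)\preceq\ell^2\cE .
\end{equation}
If the coefficient is alternating and $x\in X$ is given by $x_{jz}=w_j(z)$, then
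\begin{equation}\label{key2}
\cP_\beta(Bu)+T\cE\asymp\ell\,Q(x)+T\cE\qquad\mbox{and}\qquad G(x)\preceq\cE .
\end{equation}
If, moreover, $Bu$ satisfies (\ref{logavg}), then $\ell\,Q(x)\preceq T\cE$.
\end{lemma}

\begin{proof}
Let $\mu=Bu$, and let $z$ be an endpoint of $E=E_{ij}$. Since $\mu_{ij}$ vanishes at $z$,
\begin{equation}\label{cornerdiff}
|w_i(z)-w_j(z)|\le|r_i|+|r_j| .
\end{equation}
In the definition of $\nu_E$, take for $g$ the function $w_i-w_j$ with its two end values
replaced by zero. This gives the first of the bounds
\begin{equation}\label{jumps}
\nu_E(\mu_{ij})\preceq\eta_i+\eta_j,\qquad
\|\bar\mu_{ij}-(w_i-w_j)\|_z^2\preceq\eta_i+\eta_j ,
\end{equation}
and the second holds because $\mu_{ij}-(w_i-w_j)=\gamma_Er_i-\gamma_Er_j$. By
(\ref{sobolev}) and (\ref{cornerdiff}), $\max_E|w_i-w_j|^2\preceq\ell(\eta_i+\eta_j)$.
Hence
\begin{equation}\label{NE}
\cN_E(\mu_{ij})\preceq\ell^2(\eta_i+\eta_j),
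\end{equation}
and (\ref{key1}) follows from (\ref{oneedge}) and (\ref{weights}).

Now let the coefficient be alternating. In the rest of the proof $i$ is a soft index and
$j$ a stiff one. Define
\begin{equation}\label{Pinf}
\cP_\infty(\mu):=\lim_{\beta\to\infty}\cP_\beta(\mu)
=\sum_{i\ \mathrm{soft}}S_i(\{\mu_{ij}\}_j).
\end{equation}
On $E_{ij}$ the data in $\cP_\beta$ differ from those in $\cP_\infty$ by
$-\omega_{ji}\mu_{ij}$, in $\Omega_i$ as well as in $\Omega_j$. By the triangle
inequality, (\ref{oneedge}), (\ref{weights}) and (\ref{NE}),
\begin{equation}\label{betainf}
\big(\cP_\beta(\mu)^{1/2}-\cP_\infty(\mu)^{1/2}\big)^2
\preceq\sum_{E=E_{ij}}\rho_j\omega_{ji}^2\,\cN_E(\mu_{ij})
\preceq\eps^{2\beta-1}\ell^2\cE\le T\cE .
\end{equation}

We apply Lemma~\ref{traceform} to $\cP_\infty(\mu)$. By (\ref{jumps}), the terms $\nu_E$
contribute at most $C\cE$. So do the corners on $\partial\Omega$. Indeed, if $E_{ij}$ ends
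at $z\in\partial\Omega$, then by (A3) both $w_i$ and $w_j$ vanish on their other side at
$z$, and (\ref{arc}) and (\ref{jumps}) give $\|\bar\mu_{ij}\|_z^2\preceq\eta_i+\eta_j$.
Therefore
\begin{equation}\label{Pcorners}
\cP_\infty(\mu)+\cE\asymp\sum_{k=(i,z)}\rho_i\|\Delta_k\|_z^2+\cE,\qquad
\Delta_k:=\bar\mu_{ij^+}-\bar\mu_{ij^-}.
\end{equation}
Up to the errors estimated in (\ref{jumps}), the function $\Delta_k+\nabla_kx$ equals
\[
(w_i^+-w_i^-)-\big(w_{j^+}-w_{j^+}(z)\big)\big|_{E_{ij^+}}
+\big(w_{j^-}-w_{j^-}(z)\big)\big|_{E_{ij^-}} .
\]
By (\ref{arc}) and (\ref{sobolev}),
$\|\Delta_k+\nabla_kx\|_z^2\preceq\eta_i+\ell^2(\eta_{j^+}+\eta_{j^-})$. The factor
$\ell^2$ multiplies only the stiff terms, and $\rho_i\le\eps\rho_{j^\pm}$. Thus
\begin{equation}\label{Delta}
\sum_{k=(i,z)}\rho_i\|\Delta_k+\nabla_kx\|_z^2\preceq(1+\eps\ell^2)\cE\le T\cE .
\end{equation}
Since $\|\nabla_kx\|_z^2=L(\nabla_kx)^2$, the equivalence in (\ref{key2}) follows from
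(\ref{betainf})--(\ref{Delta}). Under (\ref{logavg}), $\Delta_k$ is orthogonal to the
constants, so $L(\nabla_kx)^2\le\|\Delta_k+\nabla_kx\|_z^2$. Then (\ref{Delta}) gives
$\ell\,Q(x)\preceq T\cE$.

It remains to bound $G(x)$. Its first sum is at most $C\cE$ by (\ref{sobolev}). At a split
corner, (\ref{cornerdiff}) gives $|\nabla_kx|\le|r_{j^+}|+2|r_i|+|r_{j^-}|$. At a simple
corner $(u_i)_i$ has only one value at $z$, so $(u_{j^+})_i(z)=(u_{j^-})_i(z)$ and
$|\nabla_kx|\le|r_{j^+}|+|r_{j^-}|$. In both cases $\theta_k$ is the smallest coefficient
of the subdomains that occur on the right. This proves $G(x)\preceq\cE$.
\end{proof}

Our test functions vary on a logarithmic scale near a cross point, as do the classical
functions showing that the discrete Sobolev inequality is sharp; cf.\ \cite{BS}. Let
$t(s)=L^{-1}\log(H_0/s)$ for $h\le s\le H_0$, with $t=1$ for $s\le h$ and $t=0$ for
$s\ge H_0$. For a cross point $z$ and a smooth $\phi$ on $[0,1]$ with $\phi(0)=0$, let
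$\Phi$ be the continuous nodal interpolant of $\phi(t(s))$, where $s$ is the distance from
$z$. It vanishes for $s\ge H_0+h$. The gradients of $\phi\circ t$ and of $\Phi$ are bounded
by $C\|\phi'\|_\infty/(L\max\{s,h\})$, and the interpolation error by $Ch$ times this
quantity. Integration gives
\begin{equation}\label{profile}
\|\nabla\Phi\|^2\preceq\ell^{-1}\|\phi'\|_\infty^2,\qquad
\|\Phi-\phi\circ t\|_z\preceq\ell^{-1}\|\phi'\|_\infty,\qquad
\|\phi\circ t\|_z^2=L\|\phi\|^2_{L^2(0,1)},
\end{equation}
on each subdomain and each edge at $z$.

We can now prove the lemmas of Section~4.

\begin{proof}[Proof of Lemma \ref{local}]
In this proof the constants may depend on $K$. Let $z$ be a cross point at which $q$ edges
end. There is a $\phi$ in the span of $\sin(p\pi t)$, $1\le p\le qK+1$, with
$\|\phi\|_{L^2(0,1)}=1$, such that $\Phi$ satisfies all the additional constraints on these
edges. We have $\|\phi'\|_\infty\preceq1$ and $\Phi(z)=0$. Since $\lmax\ge1$, we may assume
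that $\ell$ is large. Then (\ref{profile}) gives $\|\Phi\|_z^2\succeq\ell$ on each edge at
$z$. On these edges put $p_{ij}:=\overline{D_{ij}\Phi}$, so that
\[
p_{ij}+p_{ji}=\Phi\quad\mbox{on }E_{ij}.
\]

Let $\Omega_i$ be any subdomain at $z$, with edges $E_{ij}$ and $E_{ij'}$ there. Take
$u_i=\Phi\in V_i$, and $u=0$ in all other subdomains. Then $u\in\tilde W$, $Bu\in Z$ and
$a'(u,u)\preceq\rho_i/\ell$. We use (\ref{rayleigh}) and Lemma~\ref{traceform}, and keep
only the corner terms of $\Omega_j$ and $\Omega_i$ at $z$:
\begin{equation}\label{ptests}
\|p_{ji}\|_z^2\preceq\frac{\rho_i}{\rho_j}\,\frac{\lmax}\ell,\qquad
\|p_{ij}-p_{ij'}\|_z^2\preceq\frac{\lmax}\ell .
\end{equation}
The first inequality holds for every ordered pair of neighbors whose edge ends at $z$.

Let $\rho_i\le\rho_j$. Applying it to $p_{ji}$ and to $p_{ij}$, we get
$\ell\preceq\|\Phi\|_z^2\preceq(\rho_j/\rho_i)\lmax/\ell$. For the $\rho$-scaling we can
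instead insert $p_{ji}=\omega_{ji}\Phi$ and use (\ref{weights}). Thus
\begin{equation}\label{edgelower}
\lmax\succeq\frac{\rho_i}{\rho_j}\,\ell^2\ \mbox{ in general},\qquad
\lmax\succeq\Big(\frac{\rho_i}{\rho_j}\Big)^{2\beta-1}\ell^2\ \mbox{ for the $\rho$-scaling}.
\end{equation}
By (A2) every edge ends at a cross point. So (\ref{edgelower}) proves the lemma if the
coefficient is alternating, and also if two neighbors have equal coefficients.

In the remaining case some $\Omega_i$ has a neighbor with a larger coefficient and one with
a smaller coefficient. By (A3) its edges form a chain joined at cross points. Hence there is
a cross point with edges $E_{ij},E_{ij'}$ such that $\rho_{j'}<\rho_i<\rho_j$. In the
decomposition
\[
\Phi|_{E_{ij}}=p_{ji}+(p_{ij}-p_{ij'})+p_{ij'}
\]
each term has squared norm at most $C\lmax/\ell$, by (\ref{ptests}). Therefore
$\lmax\succeq\ell^2$.
\end{proof}

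\begin{proof}[Proof of Lemma \ref{upper}]
Given $u\in\tilde W$, choose the $w_i$ as the minimizers in Lemma~\ref{split}, so that
$\cE\asymp a'(u,u)$. If the coefficient is not alternating, use (\ref{key1}). Otherwise
(\ref{key2}) gives
\[
\cP_\beta(Bu)\preceq\ell\,Q(x)+T\cE\le\Lambda G(x)+T\cE\preceq(\Lambda+T)\cE .
\]
With logarithmic averages, use $\ell\,Q(x)\preceq T\cE$ instead.
\end{proof}

\begin{proof}[Proof of Lemma \ref{network}]
By (\ref{rayleigh}) it suffices to treat the case with ordinary averages. Let the coefficient
be alternating. If $\eps\ell\ge1$, then $\Lambda\le\ell\le\eps\ell^2\preceq\lmax$ by
Lemma~\ref{local}. So assume $\eps\ell<1$, and let $x\in X$. We construct $u=w+r\in\tilde W$
with
\begin{equation}\label{goal}
Bu\in Z,\qquad w_j(z)=x_{jz}\ \mbox{ for stiff }\Omega_j,\qquad\cE\preceq G(x).
\end{equation}

\emph{The continuous part.} Extend $x$ to the soft subdomains by $x_{iz}:=x_{j^+z}$ at a soft
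corner and $x_{iz}:=0$ on $\partial\Omega$. Let $z,z'$ be the endpoints of an edge $E_{ij}$ of
a soft $\Omega_i$. Then
\[
|x_{iz}-x_{iz'}|\le|x_{iz}-x_{jz}|+\osc_jx+|x_{jz'}-x_{iz'}|,
\]
and $|x_{iz}-x_{jz}|$ is either $0$ or $|\nabla_{(i,z)}x|$. Summing along $\partial\Omega_i$,
we obtain
\begin{equation}\label{softosc}
\sum_{i\ \mathrm{soft}}\rho_i(\osc_ix)^2\preceq
Q(x)+\eps\sum_{j\ \mathrm{stiff}}\rho_j(\osc_jx)^2\le G(x).
\end{equation}
Let $\chi_z$ be the function $\Phi$ for $\phi(t)=t$. In every subdomain, stiff or soft, put
\[
w_i:=c_i+\sum_{z\in\mathcal V_i\cap\Omega}(x_{iz}-c_i)\chi_z ,
\]
where $c_i$ is one of the values $x_{iz}$, chosen to be $0$ if $\Omega_i$ is not floating.
Then $w_i\in V_i$, $w_i(z)=x_{iz}$ at all corners, and $\max w_i-\min w_i=\osc_ix$. By
(\ref{profile}) and (\ref{softosc}),
\[
\sum_i\rho_i\|\nabla w_i\|^2\preceq\ell^{-1}\sum_i\rho_i(\osc_ix)^2\preceq G(x).
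\]

\emph{The primal values.} We obtain $u$ from $w$ by changing nodal values at the cross points
only. Let $k=(i,z)$ be a soft corner. On $E_{ij^+}$ the values at $z$ already agree. On
$E_{ij^-}$ we proceed as follows.
\begin{itemize}
\item If $k$ is split, both layers of $u_i$ are given the value $x_{j^-z}$ at $z$.
\item If $k$ is simple, we set $(u_i)_{j^-}(z):=x_{j^-z}$ and $(u_{j^-})_i(z):=x_{j^+z}$.
\end{itemize}
None of the changed values belongs to another edge, so $u\in\tilde W$. At each soft corner two
values change by $|\nabla_kx|$, in subdomains whose coefficients are at most $\theta_k$. Hence
$r=u-w$ satisfies $\delta\sum_i\rho_i|r_i|^2\le2G(x)$.

\emph{The averages.} On $E=E_{ij}$, with $\Omega_i$ soft, both layers of the jump $\mu_{ij}$
equal $w_i-w_j$ with the end values replaced by zero. Their common mean $m_E$ satisfies
$|m_E|\le|x_{iz}-x_{jz}|+\osc_ix+\osc_jx$ for $z\in\partial E$. By (\ref{softosc}),
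$\sum_E\rho_im_E^2\preceq G(x)$. Let $b_E\in V_i$ be the nodal interpolant of the distance to
$\partial\Omega_i\setminus E$, normalized to have mean one on $E$. It vanishes on the other
sides, and $\|\nabla b_E\|\preceq1$. Subtracting $m_Eb_E$ from $w_i$ and $u_i$, for every $E$,
we arrive at (\ref{goal}).

Now (\ref{key2}), (\ref{rayleigh}) and Lemma~\ref{split} give
\[
\ell\,Q(x)\preceq\cP_\beta(Bu)+T\cE\preceq(\lmax+T)\,G(x).
\]
Finally, $T\preceq\lmax$ by Lemmas~\ref{lmin} and~\ref{local}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{anyscaling}]
Let the coefficient be alternating, let $\mu\in Y$, and let $\Omega_i$ be soft. Write
$A_i:=S_i(\{\mu_{ij}\}_j)$. Let $v\in\tilde W$ be the discrete harmonic extension of
$\{\mu_{ij}\}_j$ in $\Omega_i$, and zero elsewhere. Then $a'(v,v)=A_i$, and $Bv$ equals $\mu$ on
the edges of $\Omega_i$ and vanishes on all others. Each neighbor $\Omega_j$ thus receives data
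on the single edge $E_{ij}$. By (\ref{rayleigh}) and (\ref{oneedge}),
\[
\rho_j\cN_{E_{ij}}(D_{ji}\mu_{ij})\preceq\lmax A_i .
\]
Since $\mu_{ij}=D_{ij}\mu_{ij}+D_{ji}\mu_{ij}$ and $\rho_i\le\eps\rho_j$, there is a constant
$C_1$ such that
\[
A_i\le2S_i(\{D_{ij}\mu_{ij}\}_j)+C\rho_i\sum_j\cN_{E_{ij}}(D_{ji}\mu_{ij})
\le2S_i(\{D_{ij}\mu_{ij}\}_j)+C_1\eps\lmax A_i .
\]

If $C_1\eps\lmax\le1/2$, we absorb the last term and find $\cP_\infty\le4\cP_D$; see
(\ref{Pinf}). The constant in Lemma~\ref{network} does not depend on $\beta$, so that lemma also
holds for $\cP_\infty$. Hence $\Lambda\preceq\lmax$.

Otherwise $\lmax\succeq1/\eps$. Multiplying by the bound $\lmax\succeq\eps\ell^2$ of
Lemma~\ref{local}, we get $\lmax\succeq\ell\ge\Lambda$.
\end{proof}

\begin{remark}
Theorem~\ref{variants}(a) concerns $\lmax$, because for an arbitrary scaling $\lmin$ may be large.
For a jump supported on one edge, the deluxe scaling minimizes $\cP_D$ among all edgewise scalings.
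The proof of Lemma~\ref{lmin} then gives $\lmin\asymp1$, so for the deluxe scaling the lower bound
holds for $\kappa$ as well.
\end{remark}

\section{Checkerboard examples}

In this section the coefficient is alternating, with $\rho=1$ on the soft subdomains and
$\rho=R>1$ on the stiff ones. Let $X_0\subset X$ consist of the vectors with a single value $c_j$ on
each stiff subdomain. Thus $c_j=0$ unless $\Omega_j$ is floating. Put
\[
Q_0(x):=\sum_{k\ \mathrm{simple}}(\nabla_kx)^2 .
\]
Let $\sigma\ge1$ be the least number such that $Q\le\sigma Q_0$ on $X_0$, with $\sigma=\infty$ if
there is none. On $X_0$, the form $Q$ is the Laplacian of a graph whose vertices are the stiff
subdomains and whose arcs are the soft corners. The form $Q_0$ is the Laplacian of the subgraph of
simple corners. So $\sigma$ is a support number in the sense of \cite{BH}.

\begin{corollary}\label{twophase}
For such a coefficient, the method of Theorem~\ref{main} satisfies
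\[
\kappa\asymp1+\frac{\ell^2}{R^\alpha}
+\min\Big\{\frac\ell\delta,\ \frac{\sigma\ell^2}R\Big\}.
\]
\end{corollary}

\begin{proof}
We know that $\Lambda\le\ell/\delta$. Let $\sigma<\infty$ and $x\in X$. Define $c\in X_0$ by taking
for $c_j$ one of the values $x_{jz}$, chosen to be $0$ if $\Omega_j$ is not floating. Then
$|x-c|^2\preceq\ell\,G(x)/R$ and $Q_0(x)\le G(x)/R$. Hence
\[
Q(x)\preceq\sigma Q_0(c)+|x-c|^2\preceq\sigma\big(Q_0(x)+|x-c|^2\big)
\preceq\frac{\sigma\ell}R\,G(x),
\]
that is, $\Lambda\preceq\sigma\ell^2/R$. Theorem~\ref{main} gives the upper bound.

For the lower bound we may assume that $\sigma$ exceeds a large constant, since otherwise the third
term is dominated by the second. Choose $c\in X_0$ with $Q(c)>0$ and $Q_0(c)=Q(c)/\sigma$. At each
cross point $z$, group the stiff subdomains into the classes connected by simple corners at $z$, and
let $x_{jz}$ be the average of $c$ over the class of $\Omega_j$. Then $Q_0(x)=0$ and
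$|x-c|^2\preceq Q_0(c)=Q(c)/\sigma$. Since $\sigma$ is large, $Q(x)\ge Q(c)/4$. Therefore
\[
G(x)\preceq\frac R\ell|x-c|^2+\delta Q(x)
\preceq\Big(\frac R{\sigma\ell}+\delta\Big)Q(x),
\]
which gives $\Lambda\succeq\min\{\ell/\delta,\sigma\ell^2/R\}$.
\end{proof}

Now divide $\Omega=(0,1)^2$ into $n\times n$ squares $(p,q)$, $n\ge4$, colored as a checkerboard.
Each square consists of $m\times m$ cells, with $m$ large enough that $h\le H_0/3$, and each cell is
cut by one diagonal. A soft corner $(i,z)$ is split exactly when the diagonal of its cell passes
through $z$. The table of the Introduction follows from Corollary~\ref{twophase} and the three cases
below.

\medskip\noindent\textbf{First case: no diagonal passes through a cross point.}
All soft corners are simple, so $\sigma=1$.

\medskip\noindent\textbf{Second case: all diagonals are parallel.}
Let their direction be $(1,1)$. The simple corners join the stiff squares $(p,q)$ and $(p+1,q+1)$.
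These form chains of at most $n$ squares, with $c=0$ at both ends. The one-dimensional discrete
Friedrichs inequality gives $Q(c)\preceq\sum_jc_j^2\preceq n^2Q_0(c)$.

Conversely, one of the chains $p=q$ and $p=q+1$ is stiff. It has at least $n-1$ squares, and all but
its two ends are floating. On this chain let $c_j$ be the number of steps to the nearer end, and let
$c=0$ elsewhere. Then $Q_0(c)\preceq n$. Each floating square of the chain is joined by a split corner
to a square outside the chain, so $Q(c)\ge\sum_jc_j^2\succeq n^3$. Hence $\sigma\asymp n^2$.

\medskip\noindent\textbf{Third case: four diagonals pass through every cross point.}
Here $Q_0=0$ and there is a floating stiff square, so $\sigma=\infty$.

\begin{remark}
Start from the first mesh, and flip the diagonals of the eight soft cells that touch the corners of one
floating stiff square. The indicator vector of this square has $Q_0=0<Q$, so $\sigma$ changes from $1$
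to $\infty$. For $\beta\ge1$ and $R\ge\ell^2$, these eight flips change $\kappa\asymp1$ into
$\kappa\asymp1+\ell/\delta$.
\end{remark}

\begin{remark}
The experiments of \cite[Section 6]{DGS14} with $R=1000$ and $m=16$ agree qualitatively with the second
case. For $n=8$ the reported condition numbers are $9.68$, $1.16$ and $1.16$ for $\beta=1/2$, $1$ and
$10$, which correspond to $\alpha=0$, $1$ and $1$. For $\beta=1$ they are $1.10$, $1.16$ and $1.55$ for
$n=4$, $8$ and $16$. The orientation of the diagonals is not stated there, and the meshes are too coarse
for a quantitative test of estimates with unspecified constants. We have made no computations of our
own.
\end{remark}

\appendix

\section{Proof of Lemma \ref{split}}

For $w\in V_i$ we have $a_i'(w,w)=\rho_i\|\nabla w\|^2$. The upper bound for $a_i'(u_i,u_i)$ follows
from this and (\ref{inverse}).

For the converse we use the standard nodal averaging; see \cite{KP}. Let $w(P)$ be the mean of the
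values of $(u_i)_i$ at a mesh vertex $P\notin\partial\Omega$, and let $w(P)=0$ for
$P\in\partial\Omega$. The triangles of $\Omega_i$ at $P$ form a fan, since $\Omega_i$ is a simple
polygon. Hence any two nodal values of $u_i$ at $P$, including those of the $(u_i)_j$, differ by a sum
of boundedly many of the jumps that enter $J_i$, evaluated at $P$. If $P\in\partial\Omega$, then by (A3)
each of these nodal values is itself such a sum. A linear function on $e$ has squared end values at most
$Ch_e^{-1}$ times its squared $L^2(e)$ norm. Thus $|u_i-w|^2\preceq J_i(u_i)$. By an inverse inequality,
\[
\|\nabla w\|^2\preceq\sum_{\tau\subset\Omega_i}\|\nabla(u_i)_i\|^2_{L^2(\tau)}+J_i(u_i).
\]
Now use (\ref{coercive}). \qed

\section{Proof of Lemma \ref{traceform}}

Let $g$ run over the continuous piecewise linear functions on $\partial\Omega_i$ that vanish at the
corners and on $\partial\Omega$. We first show that
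\begin{equation}\label{B1}
S_i(y)\asymp\rho_i\min_g\Big\{|g|^2_{H^{1/2}(\partial\Omega_i)}+\delta\sum_E|y_E-g|^2\Big\}.
\end{equation}
Given $g$, take its extension $w\in V_i$ and correct the nodal values on the edges to $y$. With
(\ref{inverse}) this gives the upper bound. Conversely, write the discrete harmonic extension of $y$ as
$w+r$, with $w$ the minimizer of Lemma~\ref{split}. Since $y$ vanishes at the endpoints of the edges,
$|w(z)|\le|r|$ at each corner. Let $g$ be the trace of $w$ with its corner values replaced by zero. Then
$|g|_{H^{1/2}(\partial\Omega_i)}\preceq\|\nabla w\|+|r|$ and $|y_E-g|\le|r|$. This proves (\ref{B1}).

Next we use the classical description of $H^{1/2}$ on the boundary of a polygon
\cite[Section 1.5.2]{Gr}, in the seminorm form
\begin{equation}\label{B2}
|g|^2_{H^{1/2}(\partial\Omega_i)}\asymp\sum_{\mathrm{sides}\ E}|g|^2_{H^{1/2}(E)}
+\sum_{z\in\mathcal V_i}\int_0^{H_0}|g^+(s)-g^-(s)|^2\,\frac{ds}s .
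\end{equation}
We recall why the constants are uniform. Points on the two sides at $z$, at distances $s,s'<H_0$ from
$z$, are at mutual distance $\asymp s+s'$, and $\int_0^{H_0}(s+s')^{-2}ds'\asymp1/s$. Write
\[
g^+(s)-g^-(s')=\big(g^+(s)-g^-(s)\big)+\big(g^-(s)-g^-(s')\big).
\]
It follows that the contribution of such pairs to the double integral defining the left side of
(\ref{B2}), and the corner integral at $z$, bound each other up to the seminorm on one side. All other
pairs on different sides are at distance $\succeq H$. They contribute at most
$CH^{-1}\min_c\|g-c\|^2_{L^2(\partial\Omega_i)}$. This is bounded by the right side of (\ref{B2}): the
seminorm on a side controls the deviation of $g$ from its mean there, and the corner integrals then
control the differences between the means on consecutive sides.

On a mesh interval $e\subset E$ we have $h_e|g'|=|g|_{H^{1/2}(e)}\le|g|_{H^{1/2}(E)}$. Since $g(z)=0$,
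it follows that $|g(s)|\preceq(s/h)|g|_{H^{1/2}(E)}$ for $s\le h$. The corner integrals in (\ref{B2})
may therefore start at $h$, that is, they may be replaced by $\|g^+-g^-\|_z^2$. Insert this into
(\ref{B1}). Because $\|\bar y_E-g\|_z\preceq|y_E-g|$ and $\delta\ge1$, we may replace $g$ by $\bar y$ in
the corner terms. The minimization over $g$ then decouples into the minimizations defining
$\nu_E(y_E)$. \qed

\end{document}
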